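# Combining LIFT charts from many subsamples: the optimal accuracy for concave gain curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A LIFT chart records where the responders fall when a validation sample is ranked by a scoring rule. We study how to combine the charts of $q$ independent subsamples of size $n$ from one population, when scores cannot be compared across subsamples. We assume that the gain curve is concave, and impose no smoothness. For all $n$ and $q$, the minimax error for this curve, at a fixed interior point or in the supremum norm, is shown to be of order
$$(nq)^{-1/2}+n^{-3/4}\{\min(n,1+\log q)\}^{-5/4}.$$
When $q$ is at most polynomial in $n$, no linear combination of the charts improves on $n^{-1/2}$ by more than a logarithmic factor. A proximal average of the charts attains $(nq)^{-1/2}+n^{-3/4}$, and a bias-corrected version attains the minimax rate. With $m=nq$ and $n\to\infty$, the whole-sample chart can be recovered to first order when $q=o(m^{1/3}\log^{5/3}m)$. Uniform root-$m$ accuracy is impossible when $q$ is of larger order than this threshold. Below the threshold, we also construct simultaneous confidence intervals for the %response at all depths. Their coverage is asymptotically exact, uniformly over concave curves whose overall response rate is bounded away from 0 and 1.

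**Keywords:** concavity, gain curve, LIFT, minimax rate, proximal average, %response, ROC, simultaneous confidence intervals, subsampling

## 1 Introduction

A scoring rule in data mining is often judged by the number of responders among the subjects it ranks highest. The %response, the lift and the %captured.response all express this number, and a LIFT chart displays it against the fraction $r$ of subjects contacted. Jiang and Zhao (2014) derived the asymptotic distributions of these measures, accounting for the estimated cutoff. They also proposed a subsampling method, which computes a chart in each of $q$ groups, averages the results, and uses their spread to form a $t$ interval.

Their theory keeps $q$ fixed and assumes smooth score densities. They observed that centering at the whole-sample estimate works better than centering at the average, and suggested bias as the reason. They left open how to obtain asymptotically correct simultaneous intervals from subsamples. Both points lead to a more basic question: how much of the information in the whole sample survives in the $q$ charts? This matters most when the whole-sample chart is unavailable. Different sites may release only their charts, or the score may undergo a different unknown increasing transformation in each period.

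The difficulty is that every chart has its own cutoff error, of order $n^{-1/2}$. Averaging the charts blurs the population curve at this scale. At a corner of the curve, such as a decision tree produces, the bias is then as large as the error of a single chart, however many charts are averaged.

We determine the best possible accuracy under one assumption, that a higher score never means a lower response probability. The answer is the rate in the abstract. The exponent $3/4$ is reached by a simple nonlinear rule, which slides a parabola over each chart, averages the resulting envelopes, and transforms back. The logarithmic exponent $5/4$ requires estimating the bias of these envelopes. We show that this bias is the left endpoint of a measure whose moments can be estimated without bias from ranks. A matching lower bound holds for every method based on the charts.

Section 2 introduces the model and the proximal average, and discusses related work. Section 3 states the optimal rate. Section 4 gives its consequences for the number of subsamples and for simultaneous intervals. Section 5 has two analytic examples, and Section 6 discusses limitations. The main proofs are in the appendices.

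## 2 LIFT charts from subsamples

### 2.1 Notation and definitions

Let $Y\in\{0,1\}$ be the response and $S$ the score, with ties broken by independent randomization. Let $U$ be the fraction of the population ranked ahead of the subject, so that $U$ is uniform on $(0,1)$. Define
$$\Lambda(u)=E(Y\mid U=u),\qquad G(r)=\int_0^r\Lambda(u)\,du .$$
We call $G$ the gain curve. The usual measures are
$$\%response=\frac{G(r)}r,\qquad \%captured.response=\frac{G(r)}{G(1)},\qquad lift=\frac{G(r)}{rG(1)}.$$

Let $\mathcal C$ be the class of concave gain curves, that is, those for which $\Lambda:[0,1]\to[0,1]$ can be taken nonincreasing. Every calibrated score has its gain curve in $\mathcal C$, as does every increasing transformation of such a score. Jumps in $\Lambda$ and discrete scores are allowed.

There are $m=nq$ iid subjects, divided into $q$ subsamples of size $n$. In subsample $j$, let $Y_{j[1]},\dots,Y_{j[n]}$ be the responses in order of decreasing score. Its chart $\tilde G_j$ is the linear interpolation of
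$$\tilde G_j(k/n)=n^{-1}\sum_{i\le k}Y_{j[i]},\qquad k=0,\dots,n .$$
**Only $\tilde G_1,\dots,\tilde G_q$ are observed.** Estimates may use auxiliary randomization. The unobserved chart of all $m$ subjects is denoted by $\tilde G$. Up to rounding, it gives the estimates of Jiang and Zhao (2014).

We write $\|\cdot\|$ for the supremum norm, and put
$$L=\min(n,1+\log q),\qquad \rho=n^{-3/4}L^{-5/4}.$$
Constants $C$ and $c$ are positive and absolute, and $c_r>0$ depends only on $r$. Their values may change between occurrences.

### 2.2 The proximal average of the charts

For $M\ge1$, take the grid $\mathcal X=\{1-k/(Mm):k=0,1,\dots\}\cap[-1/M,1]$. For a continuous function $g$ on $[0,1]$ and a function $e$ on $\mathcal X$, define
$$\mathcal Eg(x)=\max_{0\le u\le1}\Big\{g(u)-\frac M2(u-x)^2\Big\},\qquad 
\mathcal De(u)=\min_{x\in\mathcal X}\Big\{e(x)+\frac M2(u-x)^2\Big\}.$$
We call $\mathcal Eg$ the envelope of $g$. The proximal average of the charts is
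$$\hat G_{prox}=\mathcal D\Big(q^{-1}\sum_{j=1}^q\mathcal E\tilde G_j\Big),\qquad M=n^{1/4}. \tag{1}$$
It needs neither a data-dependent bandwidth nor an estimate of $\Lambda$.

### 2.3 Relation to the literature

The corresponding practical question for ROC curves has a long history. Provost et al. (1998) average curves vertically. Drummond and Holte (2006) average cost curves, which amounts to averaging Legendre transforms. Hogan and Adams (2023) compare the interpretations of such rules, and Pic et al. (2026) study which rules preserve concavity and dominance. Our concern is the smallest attainable error for a common population curve.

The proximal average itself comes from convex analysis, where it interpolates between averaging functions and averaging their Legendre transforms (Bauschke et al. 2008). What we add is the choice $M=n^{1/4}$ and its statistical properties. The remainder $n^{-3/4}$ is familiar from Bahadur (1966). Here it holds without differentiability, provided the envelope is expanded in place of the chart.

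For smooth quantile regression in fixed dimension, Volgushev et al. (2019) show that averaging preserves the whole-sample limit when $q=o(\sqrt m/\log m)$, and that $q=o(\sqrt m)$ is necessary for that estimator. Banerjee et al. (2019) show that averaging isotonic estimates can worsen the maximal risk. Our lower bound applies to all ways of combining the charts.

The bias correction draws on two earlier ideas. One is unbiased estimation of polynomials for nonsmooth functionals (Lepski et al. 1999; Cai and Low 2011). The other is bounding a minimum by an average under a nonnegative polynomial weight, with an error that can be inverse quadratic in the degree (Lasserre 2011; de Klerk and Laurent 2020). Rivkin et al. (2024) use Fourier analysis to prove a lower bound for a related problem about random subsequences, without a shape constraint. We do not know of an earlier determination of the rate for $\mathcal C$.

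## 3 Optimal accuracy for the combined LIFT measures

The main result is the following.

**Proposition 1** *For all $n,q\ge1$ there is an estimate $\hat G$, computed from the $q$ charts, such that for every $G\in\mathcal C$:*

*(i) $E\|\hat G-G\|\le C(m^{-1/2}+\rho)$;*

*(ii) $E\|\hat G-\tilde G\|\le C(n^{-1/8}m^{-1/2}+\rho)$.*

*In the other direction:*

*(iii) For every $r\in(0,1)$ and all $n,q\ge1$, there are $G_0,G_1\in\mathcal C$ with $G_0(1)=G_1(1)>0$ and*
$$|G_0(r)-G_1(r)|\ge c_r(m^{-1/2}+\rho),$$
*under which the joint laws of the $q$ charts are within total variation distance $1/4$.*

*Consequently,*
$$c_r(m^{-1/2}+\rho)\le\inf_{\hat\theta}\sup_{G\in\mathcal C}E|\hat\theta-G(r)|\le\inf_{\hat G}\sup_{G\in\mathcal C}E\|\hat G-G\|\le C(m^{-1/2}+\rho). \tag{2}$$

The lower bound in (2) follows from (iii) by Le Cam's two-point inequality.

**Remark 1** The two curves in (iii) have the same overall response rate, so the lower bound also holds for each of the three LIFT measures. At a fixed $r>0$, the upper bound transfers directly to the %response. It transfers to the other two measures on the subclass $G(1)\ge\epsilon>0$, after truncating $\hat G(1)$ below at $\epsilon$. The constants then depend on $r$ and $\epsilon$.

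The simple estimate (1) misses only the factor $L^{-5/4}$.

**Proposition 2** *For all $n,q\ge1$ and $G\in\mathcal C$, the proximal average $\hat G_{prox}$ satisfies (i) and (ii) with $n^{-3/4}$ in place of $\rho$.*

Nonlinearity is essential. The next result covers vertical averaging, and also any fixed linear smoothing or deconvolution of the average chart.

**Proposition 3** *Let $r\in(0,1)$ and $1+\log m\le n$. Every estimate $\hat\theta=a_0+\sum_{j,i}a_{ji}Y_{j[i]}$ with nonrandom coefficients satisfies*
$$\sup_{G\in\mathcal C}E|\hat\theta-G(r)|\ge c_r\{n(1+\log m)\}^{-1/2}.$$

**Remark 2** *(Origin of the exponents.)* For a chart of size $N$, the envelope has two nonlinear errors. The cutoff error contributes $M/N$, and maximizing over the local noise contributes $(N^2M)^{-1/3}$. Both equal $N^{-3/4}$ at $M=N^{1/4}$. To obtain Proposition 1, we cut each subsample into about $L$ blocks of size $N\asymp n/L$. The blocks yield unbiased estimates of about $L$ moments, which locate the bias to within $N^{-3/4}L^{-2}\asymp\rho$.

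**Corollary 1** *The supremum of $\|G_0-G_1\|$, over pairs in $\mathcal C$ whose charts of size $n$ have the same law, lies between $cn^{-2}$ and $Cn^{-2}$.*

*Proof:* For such a pair, $\hat G$ has the same law under both curves. Apply (i) to each and let $q\to\infty$, so that $\rho\to n^{-2}$. For the lower bound, the pair constructed in Appendix B with $L=n$ and $r=1/2$ has identical chart laws. Q.E.D.

The law of a chart is $n!$ times the level-$n$ signature of the path $u\mapsto(u-G(u),G(u))$ (Chang et al. 2017). Corollary 1 therefore also gives the optimal order of signature inversion for these convex monotone paths.

## 4 Confidence intervals

### 4.1 The number of subsamples

**Corollary 2** *Let $n\to\infty$, and put $q_n^*=n^{1/2}(\log n)^{5/2}$.*

*(a) If $q/q_n^*\to0$, then $\sup_{G\in\mathcal C}\sqrt m\,E\|\hat G-\tilde G\|\to0$. The same holds for $\hat G_{prox}$ if $q=o(n^{1/2})$.*

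*(b) If $q/q_n^*\to\infty$, then for each $r\in(0,1)$ the minimax error for $G(r)$ is of larger order than $m^{-1/2}$. So is the maximal expected length of any interval for $G(r)$ that is based on the charts and has coverage at least $3/4$ throughout $\mathcal C$.*

*Proof:* We have $m\rho^2=q/(n^{1/2}L^{5/2})$. This tends to 0 in (a), as is seen by treating $q\le n^{1/4}$ and $q>n^{1/4}$ separately. It tends to infinity in (b), by treating $q\le n$ and $q>n$ separately. Now apply Propositions 1 and 2. For the last claim, under $G_0$ the interval contains both values in (iii) with probability at least $3/4+1/2-1=1/4$. Q.E.D.

In terms of the total sample size, the threshold is $q\asymp m^{1/3}(\log m)^{5/3}$. Below it, whenever $G$ is concave and the conditions of Jiang and Zhao (2014, Propositions 2 and 4) hold, their limiting distributions apply to $\hat G$ with unchanged variances.

### 4.2 Simultaneous confidence intervals

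Fix an integer $B\ge2$, and suppose that $B$ divides $q$. Divide the charts into $B$ equal sections. The estimate in Proposition 1 has the form $\mathcal D\hat e$ (see Appendix A). Compute $\hat e_1,\dots,\hat e_B$ separately in the sections, all of which use the same $M$ and $\mathcal X$. Define
$$\hat G_B=\mathcal D\Big(B^{-1}\sum_{b=1}^B\hat e_b\Big),\qquad 
d_k=\frac{\|\hat e_1+\dots+\hat e_k-k\hat e_{k+1}\|}{\sqrt{Bk(k+1)}},\quad k=1,\dots,B-1 .$$
Let $d_{(1)}\le\dots\le d_{(B-1)}$ be the ordered values.

**Proposition 4** *Let $n\to\infty$ and $q=o(q_n^*)$. For fixed $\epsilon\in(0,1/2)$ and $1\le j<B$,*
$$P\Big(\%response(r)\in\frac{\hat G_B(r)\pm d_{(j)}}r\ \text{ for all }r\in(0,1]\Big)\to\frac jB,$$
*and $d_{(j)}=O_p(m^{-1/2})$. Both statements hold uniformly over $G\in\mathcal C$ with $\epsilon\le G(1)\le1-\epsilon$. If $q=o(n^{1/2})$, the plain averages of envelopes in (1) may be used as the $\hat e_b$.*

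For example, $B=20$ and the largest $d_k$ give asymptotic coverage of exactly 95%. The number $q$ may stay fixed, and no covariance or conditional mean is estimated. The calibration uses the rank argument of a Monte Carlo test (Barnard 1963). For the %response under concavity, this answers the question about subsampling in Appendix A of Jiang and Zhao (2014).

## 5 Two analytic examples

The two usual averaging rules fail at opposite extremes of $\mathcal C$.

*Case I (a corner).* Let $\Lambda(u)=I(u\le1/2)$. Then $\tilde G_j(1/2)=\min(X/n,1/2)$, where $X\sim Bin(n,1/2)$. For every $q$, the vertical average has bias
$$-E(1/2-X/n)_+\sim-(8\pi n)^{-1/2}.$$

*Case II (a straight line).* Let $\Lambda\equiv1/2$. At a cost of $1/2$ per contact, the best population profit $\max_u\{G(u)-u/2\}$ is 0. Its sample version is a rescaled maximum of a simple random walk, with mean asymptotic to $(2\pi n)^{-1/2}$. Averaging cost curves retains this bias for every $q$.

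In both cases the proximal average has error $O(m^{-1/2}+n^{-3/4})$ over the whole curve.

## 6 Discussions

The results assume equal subsample sizes and a common concave gain curve. The rate (2) extends to responses in $[0,1]$, such as rescaled revenues, because replacing $Y$ by a Bernoulli variable with mean $Y$ leaves $G$ unchanged.

The constants in the bias correction are large, and its purpose is to establish the exact rate. For applications, the natural procedure is (1), together with the intervals of Section 4.2. We have not studied their finite-sample performance numerically.

## Appendix A: Proofs of the upper bounds

We use two standard consequences of Bernstein's inequality and the Orlicz maximal inequality (van der Vaart and Wellner 1996, Section 2.2). Say that $X$ has *exponential scale* $t$ if $Ee^{|X|/t}\le2$.

- The maximum absolute value of $p$ such variables has mean at most $Ct\log(2p)$.
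- A centered average of $k$ independent such variables has exponential scale $Ct/\sqrt k$.

Fix a block size $N\le n$, and put $M=N^{1/4}$ and $h=N^{-3/4}$, so that $M=Nh$. Norms of envelopes are taken over $\mathcal X$, and $|\mathcal X|\le3m^2$. Neither $\mathcal E$ nor $\mathcal D$ increases supremum distances.

### A.1 Linearizing the envelope

Call $\lambda\in[0,1]$ a *slope* of $G\in\mathcal C$ at $v$ if $\Lambda\ge\lambda$ on $(0,v)$ and $\Lambda\le\lambda$ on $(v,1)$. Every $v\in[0,1]$ has a slope. For $x\in\mathcal X$, let $v_x$ be the unique maximizer in $\mathcal EG(x)$. The first-order condition and the restriction $-1/M\le x\le1$ show that $\lambda_x=M(v_x-x)$ is a slope at $v_x$.

For any continuous $g$ and any $u,\lambda\in[0,1]$,
$$0\le\mathcal D\mathcal Eg(u)-g(u)\le\max_{u'}\Big\{g(u')-g(u)-\lambda(u'-u)-\frac M2(u'-u)^2\Big\}+\frac1m. \tag{3}$$
Indeed, $\mathcal Eg(x)+\frac M2(u-x)^2-g(u)$ is nonnegative and $M$-Lipschitz in $x$. It equals the displayed maximum at $x=u-\lambda/M$, which is within $1/(Mm)$ of $\mathcal X$. In particular, $\|\mathcal D\mathcal EG-G\|\le1/m$ for $G\in\mathcal C$.

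Consider an iid sample of size $s$, with chart $\Gamma$. Put
$$F_s(v)=s^{-1}\sum_iI(U_i\le v),\qquad G_s(v)=s^{-1}\sum_iY_iI(U_i\le v),\qquad Z_v=F_s(v)-v.$$
Then $\Gamma(F_s(v))=G_s(v)$. Define the centered linear term
$$\ell(v,\lambda)=G_s(v)-G(v)-\lambda Z_v,\qquad \ell(x)=\ell(v_x,\lambda_x).$$
Its influence function, $(Y-\lambda)I(U\le v)$ minus its mean, has the form found by Jiang and Zhao (2014).

The variable equal to $G(U)$ when $Y=1$, and to $1-U+G(U)$ when $Y=0$, is uniform on $[0,1]$. If $\alpha$ denotes its empirical process, then almost surely
$$\sqrt s\,\ell(x)=(1-\lambda_x)\,\alpha(G(v_x))+\lambda_x\,\alpha(1-v_x+G(v_x)),\qquad x\in\mathcal X. \tag{4}$$
Hence $E\|\ell\|\le Cs^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

**Lemma 1** *Let $G\in\mathcal C$, $s\ge N$ and $h_s=(s^2M)^{-1/3}$, so that $h_N=h$. If $\lambda$ is a slope at $v$ and $\hat u=F_s(v)$, then*
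$$W(v,\lambda)=\max_u\Big\{\Gamma(u)-\Gamma(\hat u)-\lambda(u-\hat u)-\frac M4(u-\hat u)^2\Big\}$$
*has exponential scale $Ch_s$. So does $R(x)=\mathcal E\Gamma(x)-\mathcal EG(x)-\ell(x)$, for each $x\in\mathcal X$.*

*Proof:* Condition on all the $U_i$. Let $T_j$ be the sum of $Y-\lambda$ over the first $j$ subjects ranked behind $v$, interpolated linearly in $j$. The increments are independent, have nonpositive means, and have range of length one. By Hoeffding's lemma, $\exp(8bT_j-8b^2j)$ is a supermartingale at integer $j$, for every $b>0$. Its maximal inequality gives
$$P(T_j>a+bj\text{ for some }j)\le e^{-8ab},\qquad a>0.$$
By linearity, the same bound holds with real $j$.

If the maximum over $u\ge\hat u$ in $W$ exceeds $t$, then for some $j$,
$$T_j>st+\frac{Mj^2}{4s}\ge\frac{st}2+j\sqrt{Mt/2}.$$
The side $u\le\hat u$ is treated in the same way, with increments $\lambda-Y$. Therefore
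$$P(W>t)\le2\exp(-sM^{1/2}t^{3/2})=2\exp\{-(t/h_s)^{3/2}\}.$$

Now take $v=v_x$ and $\lambda=\lambda_x$. Expanding $(u-x)^2$ about $v$ gives
$$R(x)=\max_u\Big\{\Gamma(u)-\Gamma(\hat u)-\lambda(u-\hat u)-\frac M2(u-\hat u+Z_v)^2\Big\}.$$
Take $u=\hat u$ for a lower bound, and use $(d+Z)^2\ge d^2/2-Z^2$ for an upper bound. This yields $|R(x)|\le W+MZ_v^2/2$. By Hoeffding's inequality, $MZ_v^2$ has exponential scale $CM/s$. Finally, $M/s\le h_s$ because $s\ge N=M^4$. Q.E.D.

### A.2 Estimating the bias of the envelope

For the chart $\Gamma$ of a block of size $N$, put
$$\beta(x)=h^{-1}\{E\,\mathcal E\Gamma(x)-\mathcal EG(x)\}.$$
By Lemma 1, $|\beta(x)|\le C_0$ for an absolute constant $C_0$.

**Lemma 2** *There is an absolute constant $C_2$ with the following property. Let $J\ge1$ and $N\ge2$ be integers with $37JN\le n$, and let $g\ge C_2^J$. For each $x\in\mathcal X$ there is a statistic $\check\beta(x)\in[-C_0,C_0]$, computed from $g$ charts of size $n$, such that*
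$$P\{|\check\beta(x)-\beta(x)|>CJ^{-2}\}\le1/4\qquad\text{for all }G\in\mathcal C.$$

*Proof:* Fix $x$, and write $\beta=\beta(x)$, $v_0=v_x$ and $\lambda=\lambda_x$. Define
$$\psi(v)=h^{-1}\Big\{\mathcal EG(x)-G(v)+\frac M2(v-x)^2\Big\},\qquad 0\le v\le1.$$
This function is convex, vanishes at $v_0$, and satisfies
$$\frac N2(v-v_0)^2\le\psi(v)\le\frac{|v-v_0|}h+\frac N2(v-v_0)^2. \tag{5}$$
Let $\tau(t)$ be the length of $\{\psi\le t\}$. By (5), $\tau(1)\ge1/(2N)$. Convexity gives $\tau(kt)\le k\tau(t)$ for $k\ge1$. Summing over dyadic level sets, we obtain
$$\int_0^1(1+\psi/t)^{-2}\,dv\le C\tau(t),\qquad t>0. \tag{6}$$

*Step 1: a statistic whose mean has minimum $\beta$.* For one block, put
$$a(v)=h^{-1}\Big\{\mathcal E\Gamma(x)-G_N(v)+\frac M2(F_N(v)-x)^2\Big\}-\frac{NF_N(v)\{1-F_N(v)\}}{2(N-1)}.$$
The last term cancels the contribution of the variance of $F_N(v)$, so
$$Ea(v)=\mu(v):=\beta+\psi(v).$$
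Since $M(v-x)=\lambda+M(v-v_0)$, we also have
$$a(v)-\psi(v)=\frac{\ell(v_0,\lambda)-\ell(v,\lambda)}h+N(v-v_0)Z_v+\Big[\frac{R(x)}h+\frac N2Z_v^2-\frac{NF_N(v)\{1-F_N(v)\}}{2(N-1)}\Big].$$
The three terms have second moments at most $\sqrt N|v-v_0|$, $N(v-v_0)^2/4$ and $C$, respectively. By (5),
$$E\{a(v)-\psi(v)\}^2\le C_1\{1+\psi(v)\}. \tag{7}$$

*Step 2: localization.* Let $T=1+\sqrt{8C_1}$. By (7), $P\{a(v)\le T\}$ is at least $3/4$ when $\psi(v)\le1$, and at most $8C_1/\psi(v)$ when $\psi(v)\ge2T$.

Take $32J$ independent blocks. Let $\hat\chi(v)$ indicate that $a(v)\le T$ in at least $16J$ of them, and let $\chi=E\hat\chi$. Put $A_0=\max(2T,32C_1)$. Markov's inequality and a union bound give, respectively,
$$\chi\ge\tfrac12\ \text{ on }\{\psi\le1\},\qquad \chi\le\min\{1,(A_0/\psi)^{16J}\}\ \text{ everywhere}. \tag{8}$$
Define the moments
$$\nu_k=\int_0^1\mu(v)^k\chi(v)\,dv,\qquad 0\le k\le4J.$$

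*Step 3: the moments locate $\beta$.* Put $y_i=4A_0\sin^2(i\pi/J)$ and
$$\Pi(y)=\prod_{i=1}^{J-1}(1-y/y_i)^4.$$
This polynomial is nonnegative on the real line. The product formulas for the sine give
$$\Pi(4A_0\sin^2\vartheta)=\Big(\frac{\sin J\vartheta}{J\sin\vartheta}\Big)^8,\qquad \prod_{i=1}^{J-1}y_i=J^2A_0^{J-1}.$$
They imply the following bounds:

- $\Pi(y)\ge(2/\pi)^8$ for $0\le y\le J^{-2}$;
- $\Pi(y)\le\min\{1,(4A_0/(J^2y))^4\}$ for $0\le y\le4A_0$;
- $\Pi(y)\le(y/A_0)^{4J}$ for $y>4A_0$.

Where $\psi>4A_0$, (8) then gives
$$\Pi(\psi)\chi\le(A_0/\psi)^{12J}\le(A_0/\psi)^44^{-8J}\le\{A_0/(J^2\psi)\}^4.$$
Thus $\Pi(\psi)\chi\le C(1+J^2\psi)^{-4}$ everywhere. By (6) and (8),
$$\int\psi\,\Pi(\psi)\chi\le CJ^{-2}\tau(J^{-2}),\qquad \int\Pi(\psi)\chi\ge c\,\tau(J^{-2}),\qquad \int\psi\chi\le C\tau(1). \tag{9}$$

For $|t|\le C_0$ and $j=0,1$, define
$$I_j(t)=\int_0^1\mu^j\{\Pi(\mu-t)+J^{-4}\}\chi\,dv.$$
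The ratio $I_1(t)/I_0(t)$ is a weighted average of $\mu$, so it is at least $\beta$. At $t=\beta$, it exceeds $\beta$ by at most $CJ^{-2}$, by (9) and $\tau(1)\le J^2\tau(J^{-2})$. Hence
$$\beta\le\min_{|t|\le C_0}\frac{I_1(t)}{I_0(t)}\le\beta+CJ^{-2}. \tag{10}$$
Also $I_0(t)\ge J^{-4}\tau(1)/2$ for all $t$. Each $I_j(t)$ is a known linear combination of $\nu_0,\dots,\nu_{4J}$. The absolute values of its coefficients sum to at most $C^J$, because $y_i\le4A_0$ and $\prod y_i\ge1$.

*Step 4: estimating the moments from a chart.* Assign rank positions of a subsample at random to $37J$ disjoint blocks of size $N$. The blocks are then independent iid samples. Use $32J$ blocks for $\hat\chi$, and $4J$ blocks for independent copies $a_1,\dots,a_{4J}$ of $a$. Let $V_1,\dots,V_N$ be the values of $U$ in one further block, and define
$$\hat\nu_k=N^{-1}\sum_{i=1}^N\phi_k(V_i),\qquad \phi_k(v)=\hat\chi(v)\prod_{l=1}^ka_l(v).$$
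The $V_i$ are not observed. However, a block's value $a(V_i)$ depends only on the chart of that block and on how many of its members rank ahead of subject $i$. So $\hat\nu_k$ is computable from the subsample chart.

Independence gives $E\hat\nu_k=\nu_k$. By (7) and (8),
$$E\phi_k(v)^2\le\chi(v)\{C(1+\psi(v))^2\}^{4J}\le C^J\{1+\psi(v)\}^{-8}.$$
Condition on the blocks defining $\phi_k$, and use Minkowski's inequality and (6). This gives
$$E\hat\nu_k^2\le\Big\{\int(E\phi_k^2)^{1/2}dv\Big\}^2+\frac1N\int E\phi_k^2\,dv\le C^J\Big\{\tau(1)^2+\frac{\tau(1)}N\Big\}\le C^J\tau(1)^2.$$
In particular, $|I_1(t)|\le C^J\tau(1)$.

Average the $\hat\nu_k$ over $g$ subsamples, and substitute the averages to obtain $\hat I_j(t)$. By Chebyshev's inequality and a union bound over $k$, with probability at least $3/4$,
$$\sup_{|t|\le C_0,\ j=0,1}|\hat I_j(t)-I_j(t)|\le C^J\tau(1)/\sqrt g.$$
The unknown factor $\tau(1)$ cancels in the ratio. If $C_2$ is large enough, then on this event $\hat I_0\ge I_0/2$ and $|\hat I_1/\hat I_0-I_1/I_0|\le J^{-2}$ for all $|t|\le C_0$.

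Let $\check\beta$ be the minimum of $\hat I_1/\hat I_0$ over this range, truncated to $[-C_0,C_0]$. Set it to 0 if $\hat I_0$ is not positive throughout. The result follows from (10). Q.E.D.

### A.3 Proof of Proposition 2 and of Proposition 1(i), (ii)

Let $\bar\ell$ be the linear term for all $m$ subjects. We construct $\hat e$ satisfying
$$E\|\hat e-\mathcal EG-\bar\ell\|\le C(\delta+n^{-1/8}m^{-1/2}), \tag{11}$$
with $\delta=n^{-3/4}$ for Proposition 2 and $\delta=\rho$ for Proposition 1.

*The plain average.* Take $N=n$ and $\hat e=q^{-1}\sum_j\mathcal E\tilde G_j$. By Lemma 1, the left side of (11) is at most
$$Ch\{1+q^{-1/2}\log(2m)\}.$$
Writing $\log(2m)=\log(2n)+\log q$ gives (11) with $\delta=n^{-3/4}$.

*The corrected average.* Let $J=\lfloor\eta L\rfloor$, where $\eta\le1/74$ is a small absolute constant. If $J=0$, then $n^{-3/4}\le C\rho$. If $q<n^{1/4}$, then $n^{-3/4}\le n^{-1/8}m^{-1/2}$. In either case, keep the plain average.

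Otherwise put $K=37J$, $N=\lfloor n/K\rfloor\ge2$ and $g=\lfloor\sqrt q\rfloor$. Then $hJ^{-2}\le C\rho$. For small enough $\eta$, we also have $g\ge e^{J/(2\eta)}/4\ge C_2^J$.

Apply Lemma 2 to $g$ disjoint groups of $g$ charts, and let $\hat\beta(x)$ be the median of the results. By Hoeffding's inequality, its error exceeds $CJ^{-2}$ with probability at most $e^{-g/8}$. Since $m\le q^5$ and $J\le1+\log q$,
$$E\|\hat\beta-\beta\|\le CJ^{-2}+Cq^{10}e^{-g/8}\le CJ^{-2}.$$

Split every subsample at random into $K$ blocks of size $N$ and a remainder. Let $\bar e$ be the average envelope of all $qK$ blocks, and set $\hat e=\bar e-h\hat\beta$. If $\ell'$ is the linear term for the subjects in these blocks, Lemma 1 gives
$$E\|\hat e-\mathcal EG-\ell'\|\le Chq^{-1/2}\log(2m)+ChJ^{-2}\le C\rho.$$
The omitted subjects form a fraction less than $K/n\le1/2$. Applying (4) to the retained and omitted subjects separately,
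$$E\|\ell'-\bar\ell\|\le C\sqrt{K/(nm)}\le Cn^{-1}\sqrt{L/q}\le C\rho.$$
This proves (11) with $\delta=\rho$.

*Returning to the gain curve.* Define $\hat G=\mathcal D\hat e$. By (3),
$$\|\hat G-G\|\le\|\hat e-\mathcal EG\|+1/m.$$
Together with (4) and (11), this proves (i).

For (ii), apply Lemma 1 with $s=m$ and the same $M$. It gives
$$E\|\mathcal E\tilde G-\mathcal EG-\bar\ell\|\le Cm^{-2/3}\log(2m). \tag{12}$$
For $k=0,\dots,m$, choose a slope $\lambda_k$ at $k/m$, and put $u_k=F_m(k/m)$. By (3),
$$0\le(\mathcal D\mathcal E\tilde G-\tilde G)(u_k)\le W(k/m,\lambda_k)+1/m.$$
The function $\mathcal D\mathcal E\tilde G-\tilde G$ is $3M$-Lipschitz. Each $m(u_k-u_{k-1})$ is $Bin(m,1/m)$, so the largest gap between the $u_k$ has mean at most $Cm^{-1}\log(2m)$. Since $M\le m^{1/4}$, Lemma 1 yields
$$E\|\mathcal D\mathcal E\tilde G-\tilde G\|\le Cm^{-2/3}\log(2m). \tag{13}$$
Finally,
$$\|\hat G-\tilde G\|\le\|\hat e-\mathcal E\tilde G\|+\|\mathcal D\mathcal E\tilde G-\tilde G\|.$$
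Now (ii) follows from (11)–(13), because $m^{-2/3}\log(2m)\le Cn^{-1/8}m^{-1/2}$. Q.E.D.

## Appendix B: Proofs of the lower bounds

Let $f$ be the probability density proportional to
$$\frac{\cosh1-\cos v}{1+v^2},$$
and let $F$ be its distribution function. Both extend to entire functions, and $f(v)\asymp(1+v^2)^{-1}$ on the real line. For all real $v,t$,
$$|f^{(j)}(v+it)|\le Ce^{|t|}f(v)\quad(j=0,1,2),\qquad |F(v+it)|\le Ce^{|t|}. \tag{14}$$
For $f$ itself, this is immediate outside the unit discs around $\pm i$, and follows by compactness inside them. Cauchy's formula gives the bounds on the derivatives, and integration gives the bound on $F$.

On the real line, $f\le C\min(F,1-F)$. The first-order Taylor term in the imaginary direction is purely imaginary, so
$$|H(v+it)|\le(1+Ct^2)H(v)\qquad\text{for }|t|\le1,\quad H\in\{f,F,1-F\}. \tag{15}$$

Fix $r\in(0,1)$, and let $F(z_r)=r$. We use the coordinate $v$ defined by $u=F(v+z_r)$. Its density is $f_r(v)=f(v+z_r)$, and $u=r$ corresponds to $v=0$.

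For $0<w\le1$, put $k_w(v)=f_r(v)f(v/w)$, so that $\int|k_w''|\le C/w$. Two integrations by parts give
$$\int_{-\infty}^0k_w(v)\sin(\omega v)\,dv=-\frac{k_w(0)}\omega-\frac1{\omega^2}\int_{-\infty}^0k_w''(v)\sin(\omega v)\,dv.$$
Here $k_w(0)=f(z_r)f(0)>0$. So whenever $\omega w$ exceeds a constant depending on $r$,
$$\Big|\int_{-\infty}^0k_w(v)\sin(\omega v)\,dv\Big|\ge\frac{c_r}\omega,\qquad \int_{-\infty}^\infty k_w(v)\sin(\omega v)\,dv=0. \tag{16}$$
The second statement follows from (14) by shifting the contour to infinity, once $\omega>2/w$.

### Proof of Proposition 1(iii)

It is enough to construct one pair for each of the two terms.

For $m^{-1/2}$, compare $\Lambda\equiv1/2$ with $\Lambda(u)=1/2+cm^{-1/2}\{I(u\le r)-r\}$. Both have $G(1)=1/2$, and their values of $G(r)$ differ by $cr(1-r)m^{-1/2}$. Even for the complete data, the Kullback–Leibler divergence is at most $Cc^2$. Pinsker's inequality gives the required total variation bound for small $c$.

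For $\rho$, put
$$w=\sqrt{L/n},\qquad \omega=A\sqrt{nL},\qquad \Delta=\kappa\sqrt w.$$
Here $\kappa$ is a small absolute constant and $A>2$ is large, depending on $r$. Note that $\omega w=AL$. Define
$$p_1(v,\theta)=\frac12-\Delta\Big\{F(v/w)-\frac12\Big\}+\frac{\kappa\Delta}{\omega w}f(v/w)\sin\theta,\qquad p_0=1-p_1.$$
Let $G^\varphi$ be the gain curve with response probability $p_1(v,\omega v+\varphi)$. The derivative of this probability in $v$ is at most
$$\Delta w^{-1}f(v/w)(-1+C\kappa).$$
For small $\kappa$ it is negative. Also $|p_1(z,\theta)-1/2|\le1/4$ for real $\theta$ and $|\operatorname{Im}z|\le w$. Thus $G^\varphi\in\mathcal C$. By (16), $G^0(1)=G^\pi(1)$ and
$$|G^0(r)-G^\pi(r)|\ge c_r\frac\Delta{\omega^2w}\ge c_r\rho.$$

It remains to show that the charts reveal almost nothing about $\varphi$. Let $Q_s(y)$ be the probability of the ordered responses $y\in\{0,1\}^n$ when $\varphi=\omega s$. Translating all $n$ coordinates preserves their order, so
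$$Q_s(y)=n!\int_{v_1<\dots<v_n}\prod_{i=1}^nf_r(v_i-s)\,p_{y_i}(v_i-s,\omega v_i)\,dv. \tag{17}$$
By its definition, $Q_s$ has period $2\pi/\omega$ in $s$. In (17), however, $s$ does not enter the rapidly oscillating sine. By (14), $Q_s(y)$ is entire in $s$, and
$$\sum_y|Q_s(y)|\le\Big[\int|f_r(v-s)|\,(|p_0|+|p_1|)(v-s,\omega v)\,dv\Big]^n. \tag{18}$$

Let $z=v+it$ with $|t|\le w$. The real parts of $p_0(z,\theta)$ and $p_1(z,\theta)$ are at least $1/4$ and sum to one. Hence, uniformly in real $\theta$,
$$|p_0|+|p_1|\le1+4(\operatorname{Im}p_1)^2\le1+C\Delta^2t^2w^{-2}f(v/w)^2.$$
By (15), when $|\operatorname{Im}s|=w$ the bracket in (18) is at most
$$(1+Cw^2)(1+C\Delta^2w)\le e^{Cw^2}.$$
Here $C$ does not depend on $A$.

Write $Q_s(y)=\sum_kc_k(y)e^{ik\omega s}$. For $k\ne0$, shift the integral defining $c_k(y)$ to the line $\operatorname{Im}s=-w\operatorname{sign}k$. This gives
$$\sum_y|c_k(y)|\le e^{Cnw^2-|k|\omega w}=e^{(C-|k|A)L}.$$
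For large $A$, the laws of one chart under $G^0$ and $G^\pi$ are therefore within total variation distance $e^{-L}/4$. If $L=1+\log q$, the laws of $q$ charts are within $qe^{-L}/4\le1/4$.

If $L=n$, then $w=1$ and $\omega=An$. By (14), the right side of (18) is at most $C^ne^{2n|\operatorname{Im}s|}$ throughout the plane. Shifting the contour to infinity gives $c_k(y)=0$ for every $k\ne0$, since $A>2$. The two chart laws are then identical, for every $q$. Q.E.D.

### Proof of Proposition 3

Let $\varepsilon$ be the maximal risk. We may assume $\varepsilon\le1$. Under $\Lambda\equiv1/2$, flipping one response preserves the law of the data, so $|a_{ji}|\le2\varepsilon\le2$.

The mean of $\hat\theta$ is $a_0+\int p\Lambda$, where
$$p(u)=n\sum_{j,i}a_{ji}\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.$$
For complex $z$, it follows that $|p(z)|\le2m(|z|+|1-z|)^{n-1}$.

Put $l=1+\log m$, $w=(nl)^{-1/2}$ and $\omega=A/w$. The function $f(v/w)\sin(\omega v)$ vanishes at infinity and has total variation at most $CA$. It is therefore $CA$ times a difference of two nonincreasing functions with values in $[0,1]$. The bias of $\hat\theta$ is at most $\varepsilon$ in absolute value under each of these. Consequently,
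$$\Big|\int_{-\infty}^\infty p(F(v+z_r))k_w(v)\sin(\omega v)\,dv-\int_{-\infty}^0k_w(v)\sin(\omega v)\,dv\Big|\le CA\varepsilon.$$

By (16), the second integral has absolute value at least $c_r/\omega$. The first is the imaginary part of the same integral with $e^{i\omega v}$. Shift that contour upward by $t=\sqrt{l/n}\le1$. By (14) and (15), its modulus is at most
$$Cm\exp(Cnt^2+t/w-\omega t)=Cm\,e^{(C+1-A)l}.$$
Both $m$ and $\sqrt{nl}$ are at most $e^l$. Hence this bound is less than $c_r/(2\omega)$ when $A$ is large, depending only on $r$. It follows that $\varepsilon\ge c_r(nl)^{-1/2}$. Q.E.D.

## Appendix C: Proof for the simultaneous intervals

It suffices to prove Proposition 4 along an arbitrary sequence of admissible curves $G$. Let $\ell_b$ be the linear term of section $b$, so that $\bar\ell=B^{-1}\sum_b\ell_b$. By (11) and the condition on $q$,
$$\|\hat e_b-\mathcal EG-\ell_b\|=o_p(m^{-1/2}). \tag{19}$$
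The grid now corresponds to $m/B$, which changes only constants in (3), (12) and (13). These give
$$\|\hat G_B-G\|\le\|\bar\ell\|+o_p(m^{-1/2}),\qquad \|\hat G_B-\tilde G\|=o_p(m^{-1/2}).$$
On the other hand, by (12),
$$\|\tilde G-G\|\ge\|\mathcal E\tilde G-\mathcal EG\|=\|\bar\ell\|+o_p(m^{-1/2}).$$
Therefore
$$\|\hat G_B-G\|=\|\bar\ell\|+o_p(m^{-1/2}). \tag{20}$$

For a bounded function $\alpha$, let $|\alpha|_n$ be the maximum over $\mathcal X$ of the absolute value of the right side of (4). This is a seminorm. Since $1\in\mathcal X$ and $v_1=1$,
$$|\alpha(G(1))|\le|\alpha|_n\le\|\alpha\|.$$
By a diagonal argument, every subsequence has a further subsequence on which these seminorms converge pointwise on $C[0,1]$ to a seminorm $|\cdot|_*$. We may also assume that $G(1)\to\pi_0\in[\epsilon,1-\epsilon]$.

By Donsker's theorem, the uniform empirical processes of the $B$ sections converge to independent Brownian bridges. Their normalized sum and the $B-1$ normalized contrasts in Section 4.2 form an orthogonal transformation. These therefore also converge to independent Brownian bridges. By (19) and (20), along the further subsequence,
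$$\sqrt m\,\big(\|\hat G_B-G\|,d_1,\dots,d_{B-1}\big)$$
converges in law to $B$ independent copies of $|\mathbb B|_*$, where $\mathbb B$ is a Brownian bridge.

This law has no atoms. There is none at zero, because $|\mathbb B|_*\ge|\mathbb B(\pi_0)|$. Its distribution function is positive on $(0,\infty)$, because $|\mathbb B|_*\le\|\mathbb B\|$. It is also log-concave there, by the log-concavity of Gaussian measures (Borell 1974), and hence continuous.

The rank of the first coordinate is thus asymptotically uniform on $\{1,\dots,B\}$. Consequently $P(\|\hat G_B-G\|\le d_{(j)})\to j/B$, and this event is the simultaneous coverage event. The same convergence gives $d_{(j)}=O_p(m^{-1/2})$. Q.E.D.
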